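\documentclass[12pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\title{Generation Times and Cutoff for Torus and Multiway Contingency Table Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the mixing time of every symmetric continuous-time random walk on a finite abelian group by the time $T$ that its steps take to generate the group. If the exponent of the group divides $q\ne3$, the total variation distance at time $t$ is at most $\sqrt{2\PP(T>2(1-\cos(2\pi/q))t)}$. The constant multiplying $t$ is optimal. For $q=3$ we prove the bound with half this constant, and for all $q$ we prove a similar bound on the uniform distance.

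We use this to determine the mixing time on $n_1\times\dots\times n_D$ tables over $\Z/q\Z$ for any fixed finite symmetric family of integer moves placed at uniformly random indices. When all sides tend to infinity, the walk has cutoff at the time at which independent cells would mix. No relation between $q$ and the side lengths is needed.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Basic Definitions}

Fang and Heeszel \cite{FH} studied when a random walk on the torus $\Z_q^n$, where $\Z_q=\Z/q\Z$, mixes as though its coordinates were independent. If each coordinate of a step has variance $\sigma^2/n$, they obtain cutoff at $nq^2\log n/(4\pi^2\sigma^2)$ under two main hypotheses. One concerns Schur complements of the inverse correlation matrix, and the other concerns the decay of the characteristic function. For the Diaconis--Gangolli walk on $m\times n$ contingency tables, they verify these when $m\asymp n$ and $q\gg mn$.

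We approach the question through algebra. A walk cannot be at equilibrium, conditionally on the set of steps it has used, before those steps generate the group. We show that the time needed for this, multiplied by half the relaxation time of a $q$-cycle, bounds the mixing time when $q\neq3$. This holds for every symmetric step distribution. It reduces upper bounds on mixing to questions about spans of random vectors, which can often be answered over $\Z$ and hence for all $q$ at once.

Let $G$ be a nontrivial finite abelian group, and let $\mu$ be a probability measure on $G$ with $\mu(s)=\mu(-s)$ whose support generates $G$. Let $X_t$ be the rate-$1$ continuous-time walk from $0$ with steps drawn from $\mu$. Writing $U_K$ for the uniform measure on a subgroup $K$, put
\[
d(t)=\|\PP(X_t\in\cdot)-U_G\|_{\rm TV},\qquad
d_\infty(t)=\max_{x\in G}\bigl|\,|G|\,\PP(X_t=x)-1\bigr| .
\]
The mixing time is $t_{\rm mix}(\eps)=\inf\{t:d(t)\le\eps\}$. A sequence of walks has \emph{cutoff at} $t_*$ if $t_{\rm mix}(\eps)/t_*\to1$ for all $\eps\in(0,1)$.

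\begin{definition}
The \emph{generation time} $T$ is the first time at which the steps taken by the walk generate $G$. We write $t_{\rm gen}(\eps)=\inf\{t:\PP(T>t)\le\eps\}$.
\end{definition}

Our main application is to the following walks on tables. Fix $D,k\ge1$ and a random integer array $P$ indexed by $[k]^D$. Assume that $P$ takes finitely many values, called \emph{patterns}, that $-P$ has the same law as $P$, and that the entries of all the patterns together have greatest common divisor $1$.

\begin{definition}
The \emph{pattern walk} on $n_1\times\dots\times n_D$ tables over $\Z_q$ jumps at rate $1$ as follows.
\begin{enumerate}
\item[(i)] Independently in each direction $j$, choose a uniform ordered list of $k$ distinct indices from $[n_j]$.
\item[(ii)] Add an independent copy of $P$, modulo $q$, to the selected $k\times\dots\times k$ subtable.
\end{enumerate}
The group $G$ is the one generated by these moves.
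\end{definition}

The condition on the greatest common divisor is only a normalization. If it equals $g$, one divides $P$ by $g$ and replaces $q$ by $q/\gcd(g,q)$. The choice $P=\pm(e_1-e_2)^{\otimes D}$ gives the Diaconis--Gangolli walk on $D$-way tables with all line sums fixed.

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and, for $q\ge2$,
\[
\lambda_q=1-\cos(2\pi/q),\qquad
\kappa_q=\begin{cases}2\lambda_q,&q\ne3,\\ \lambda_3=3/2,&q=3.\end{cases}
\]
Thus $\kappa_q\sim4\pi^2/q^2$, and $\kappa_{q'}\ge\kappa_q$ whenever $q'\ge2$ divides $q$. For a function on a finite group, $\av f$ is its average and $\|f\|_p=\av{|f|^p}^{1/p}$. On $\Z_q$ we write $f(x)=\sum_j\hat f_je^{2\pi ijx/q}$.

\subsection{Main Results}

Give each $s\in G\setminus\{0\}$ an independent exponential clock of rate $\kappa_{{\rm ord}(s)}\mu(s)$. Let $K_t$ be the subgroup generated by the elements whose clocks have rung by time $t$, and let $\tau=\inf\{t:K_t=G\}$. If $qG=0$, then $\tau$ is stochastically at most $T/\kappa_q$.

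\begin{theorem}\label{main1}
For every symmetric walk on a finite abelian group as above and every $t>0$, the following hold.
\begin{enumerate}
\item[(a)] $d(t)\le\sqrt{1-\PP(\tau\le t)^2}\le\sqrt{2\PP(\tau>t)}$. In particular, if $qG=0$, then for $\eps\in(0,1)$,
\begin{equation}\label{mixgen}
t_{\rm mix}(\eps)\le t_{\rm gen}(\eps^2/2)/\kappa_q .
\end{equation}
\item[(b)] $d_\infty(9t)\le\PP(\tau>t)/\PP(\tau\le t)$.
\end{enumerate}
\end{theorem}

For each $q\ne3$, the constant $\kappa_q$ in \eqref{mixgen} cannot be increased (Example \ref{srw}). Part (b) determines the uniform mixing time up to constants on all abelian groups of bounded exponent (Corollary \ref{twosided}).

A walk on a torus must move every coordinate before its steps can generate. Our second result says that if generation takes no longer than this coupon-collector problem, then \eqref{mixgen} is asymptotically an equality.

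\begin{theorem}\label{main2}
Fix $r$. For each $n$, let $Y$ be a symmetric random vector in $\{-1,0,1\}^n$ with at most $r$ nonzero coordinates, each coordinate having variance $\sigma^2/n$. Let $q=q(n)\ge2$, and consider the walk with step $Y$ on the subgroup $G\le\Z_q^n$ that the steps generate. Assume that $G$ projects onto $\Z_q^2$ in every pair of coordinates. Put $t_*=n\log n/(2\sigma^2\lambda_q)$ and fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] If $q\ne3$ and $\PP(T>(1+\eps)n\log n/\sigma^2)\to0$, then $d((1+\eps)t_*)\to0$.
\item[(b)] With no assumption on $q$ or $T$, we have $d((1-\eps)t_*)\to1$.
\end{enumerate}
\end{theorem}

If the hypothesis of (a) holds for all $\eps$, the walk has cutoff at $t_*$. As $q\to\infty$ this is the time found in \cite{FH}, but no bound on the correlations and no growth of $q$ is assumed.

For pattern walks we need no hypothesis on $T$. We also allow entries other than $0,\pm1$, and the modulus $3$. Let
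\[
N=n_1\cdots n_D,\qquad
\Gamma(\theta)=\E\sum_{z\in[k]^D}\bigl(1-\cos(2\pi\theta P(z))\bigr),\qquad
\gamma_q=\min_{1\le a<q}\Gamma(a/q).
\]
A single cell performs a random walk on $\Z_q$ with spectral gap $\gamma_q/N$.

\begin{theorem}\label{main3}
Fix $D$ and the law of $P$ as above. Put $t_*=N\log N/(2\gamma_q)$ and fix $\eps\in(0,1)$. As $\min_jn_j\to\infty$, the pattern walk satisfies, uniformly in $q\ge2$,
\begin{enumerate}
\item[(a)] $d((1+\eps)t_*)\to0$;
\item[(b)] $d((1-\eps)t_*)\to1$.
\end{enumerate}
\end{theorem}

Thus every pattern walk has cutoff. If $q\to\infty$, however slowly, then $t_*\sim Nq^2\log N/(4\pi^2\sigma^2)$ with $\sigma^2=\E\sum_zP(z)^2$. For the $D$-way Diaconis--Gangolli walk, $t_*=N\log N/(2^{D+1}\lambda_q)$. Theorem \ref{main3} gives the leading term only. In the cases treated in \cite{FH}, that paper also bounds the cutoff window.

\subsection{Background}

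The walk on contingency tables comes from Diaconis and Gangolli \cite{DG}, and walks with general families of moves come from Diaconis and Sturmfels \cite{DS}. Over $\Z_q$, Nestoridi and Nguyen \cite{NN} proved cutoff for $n\times n$ tables in discrete time when $\log q=o(\sqrt{\log n}/\log\log n)$. Fang and Heeszel \cite{FH} treated $1\times n$ tables with $q\gg n$, and $m\times n$ tables with $m\asymp n$ and $q\gg mn$. Both papers estimate a sum over all the eigenvalues.

Building on the varentropy method of Salez \cite{Salez}, Blachar, Hermon and Salez \cite{BHS} proved that an abelian walk has cutoff whenever ${\rm gap}\cdot t_{\rm mix}\gg\max\{1,\log(1/(\mu_\star t_{\rm mix}))\}$, where $\mu_\star$ is the smallest positive step probability. Their criterion does not locate the cutoff. It also does not apply to the Diaconis--Gangolli walk on $n\times n$ tables with $q\le n^{1-\eps}$, where both sides have order $\log n$.

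Theorem \ref{main1} compares noise with random erasure. This idea is due to Samorodnitsky \cite{Sam1,Sam2}, for entropy and norms on the cube. Polyanskiy and Wu \cite{PW} extended the entropy comparison to general product channels, and we use the same device of replacing one factor at a time. For groups of exponent $2$, Theorem \ref{main1} is a variant of these results. In our setting the entropy comparison yields a bound by the expected logarithm of the index of a random subgroup, which is not controlled by the probability of generation when $q$ is large. We therefore use bounded functionals. This requires a sharp $L^4$ Sobolev inequality on the discrete cycle, whose analogue on the circle is classical \cite{Beckner}. Sharp logarithmic Sobolev inequalities on cycles are due to Chen and Sheu \cite{CS} and to Frank and Ivanisvili \cite{FI}. As in the latter work, we separate the first harmonic from the others.

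Generation times have been studied most closely for boundaries of random simplices, where they are thresholds for the vanishing of homology. Our use of chains of lattices is adapted from Hoffman, Kahle and Paquette \cite{HKP}. The plan of first generating most moves and then using local relations follows \L uczak and Peled \cite{LP}; see also Newman and Paquette \cite{NP}. The difference operators in Section 6 are familiar from the theory of integral designs \cite{GJ}.

\subsection{Outline}

Section 2 proves the inequalities on the cycle and a lemma on lattices. Section 3 gives the lower bound used in Theorems \ref{main2} and \ref{main3}. Sections 4, 5 and 6 prove Theorems \ref{main1}, \ref{main2} and \ref{main3} respectively.

\section{Key Lemmas}

On $\Z_q$ let $Lf(x)=\frac12(f(x+1)+f(x-1))-f(x)$. The eigenvalues of $-L$ are $\lambda_q\rho_j$, where $\rho_j=\sin^2(\pi j/q)/\sin^2(\pi/q)$. The identity $\sum_{j=1}^{q-1}\sin^{-2}(\pi j/q)=(q^2-1)/3$ gives
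\begin{equation}\label{rhosum}
\sum_{j\ne0}\rho_j^{-1}\le\pi^2/3 .
\end{equation}

\subsection{A Sobolev Inequality on the Cycle}

\begin{lemma}\label{sobolev}
Let $q=2$ or $q\ge5$, and put $w_j=1+2\rho_j$. Every real function $g$ on $\Z_q$ satisfies $\|g\|_4^2\le\sum_jw_j|\hat g_j|^2$.
\end{lemma}

\begin{proof}
For $q=2$, write the two values as $a\pm x$. The claim is $a^4+6a^2x^2+x^4\le(a^2+3x^2)^2$, which is clear.

Let $q\ge5$. We have $w_{\pm1}=3$. Since $\rho_2=4\cos^2(\pi/q)>5/2$, we have $w_j\ge6$ for $2\le j\le q-2$. If $q\ge6$, then $\rho_3=(3-4\sin^2(\pi/q))^2\ge4$, so $w_j\ge9$ for $3\le j\le q-3$. By \eqref{rhosum},
\begin{equation}\label{wsum}
\sum_{j=2}^{q-2}\frac1{w_j}\le\frac12\Bigl(\frac{\pi^2}3-2\Bigr)<\frac23,
\qquad
\sum_{j\ne0}\frac1{w_j^2}\le\frac29+\frac16\cdot\frac23=\frac13 .
\end{equation}
Write $g=a+h$ and $h=h_1+h_2$, where $a=\hat g_0$ and $h_1$ carries the frequencies $\pm1$. Put $x=\|h_1\|_2$, $y=\|h_2\|_2$ and $Q=\sum_{j\ne0}w_j|\hat g_j|^2$. Define $z\ge0$ by $Q=3x^2+3y^2+z^2$, so that
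\begin{equation}\label{zbound}
z^2\ge3\bigl(|\hat g_2|^2+|\hat g_{q-2}|^2\bigr)+6\sum_{j=3}^{q-3}|\hat g_j|^2\ge3y^2 .
\end{equation}

For the fourth moment, Parseval's identity, two applications of Cauchy--Schwarz and \eqref{wsum} give
\[
\av{h^4}=\sum_m\Bigl|\sum_j\hat h_j\hat h_{m-j}\Bigr|^2
\le Q^2\max_m\sum_{j\ne0,m}\frac1{w_jw_{m-j}}\le\frac{Q^2}3 .
\]
For the third moment, note that $\av{h_1^3}=0$ and $\|h_1^2-x^2\|_2=x^2/\sqrt2$, because $q\ge5$. Also $\|h_2\|_\infty^2\le\frac23(3y^2+z^2)\le\frac43z^2$ by \eqref{wsum} and \eqref{zbound}. Using \eqref{zbound} again,
\begin{align*}
3|\av{h_1^2h_2}|&\le\tfrac3{\sqrt2}x^2y\le\sqrt{3/2}\;x^2z,\\
3|\av{h_1h_2^2}|&\le3\sqrt2\,x\sum_{j=2}^{q-3}|\hat g_j||\hat g_{j+1}|
\le\tfrac1{\sqrt2}xz^2\le z\bigl(\tfrac14x^2+\tfrac12z^2\bigr),\\
|\av{h_2^3}|&\le\tfrac2{\sqrt3}y^2z .
\end{align*}
Adding these gives $|\av{h^3}|\le z(\frac32x^2+\frac2{\sqrt3}y^2+\frac12z^2)\le zQ/\sqrt3$. Therefore
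\[
(a^2+Q)^2-\av{g^4}=2a^2z^2-4a\av{h^3}+Q^2-\av{h^4}\ge2\bigl(|a|z-Q/\sqrt3\bigr)^2\ge0 .\qedhere
\]
\end{proof}

\subsection{Contraction on the Cycle}

\begin{lemma}\label{cycle}
Let $q\ge2$ and $u\ge0$, and let $f\ge0$ be a function on $\Z_q$. Put $\alpha=e^{-\kappa_qu}$.
\begin{enumerate}
\item[(a)] We have $\av{\sqrt{e^{uL}f}}\ge\alpha\av{\sqrt f}+(1-\alpha)\sqrt{\av f}$.
\item[(b)] If $f\not\equiv0$ and all $\hat f_j\ge0$, then
$\dfrac1{(e^{9uL}f)(0)}\ge\dfrac\alpha{f(0)}+\dfrac{1-\alpha}{\av f}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By continuity we may assume $f>0$. Put $v=\sqrt{e^{uL}f}$ and $v_+(x)=v(x+1)$. Then $\|v\|_2=\sqrt{\av f}$ does not depend on $u$, and the derivative of $\av v$ in $u$ is
\[
I(v)=\frac14\Bigl\langle\frac{v_+^2}v+\frac{v^2}{v_+}-v-v_+\Bigr\rangle
=\frac14\Bigl\langle(v_+-v)^2\Bigl(\frac1v+\frac1{v_+}\Bigr)\Bigr\rangle .
\]
By Gr\"onwall's lemma, it suffices to prove that every positive $v$ satisfies
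\begin{equation}\label{differential}
I(v)\ge\kappa_q\bigl(\|v\|_2-\av v\bigr).
\end{equation}

\emph{Case $q=2$ or $q\ge5$.} Write $v=g^2$ with $g>0$. For $a,b>0$ we have $(a^2-b^2)^2(a^{-2}+b^{-2})\ge8(a-b)^2$. Hence, by Lemma \ref{sobolev},
\[
I(v)\ge2\av{(g_+-g)^2}=4\lambda_q\sum_j\rho_j|\hat g_j|^2\ge2\lambda_q\bigl(\|g\|_4^2-\|g\|_2^2\bigr).
\]

\emph{Case $q=3$.} Any two vertices are adjacent, so
\[
4I(v)=3\bigl(\av{v^2}\av{1/v}-\av v\bigr)\ge3\,\frac{\|v\|_2^2-\av v^2}{\av v}\ge6\bigl(\|v\|_2-\av v\bigr).
\]

\emph{Case $q=4$.} After scaling and rotating, the values of $v$ are $a(1\pm\sqrt s)$ on the even vertices and $b(1\pm\sqrt{s'})$ on the odd ones. Here $a=1+\theta$, $b=1-\theta$ and $\theta,s,s'\in[0,1)$. Since $a^2/b+b^2/a\ge2+8\theta^2$,
\[
4I(v)=\frac{a^2(1+s)}{b(1-s')}+\frac{b^2(1+s')}{a(1-s)}-2
\ge(2+8\theta^2)(1+s+s')+\frac{b^2}as^2-2 .
\]
With $m=\sqrt{1+\theta^2}$, concavity of the square root gives
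\[
8\|v\|_2\le8m+\frac{2a^2s+2b^2s'}m\le8+4\theta^2+(2+4\theta+\theta^2)s+2s' .
\]
It follows that
\[
4I(v)-8(\|v\|_2-1)\ge4\theta^2+\frac{b^2}as^2-(4\theta-7\theta^2)s
\ge4\theta s\Bigl(\frac b{\sqrt a}-1+\frac74\theta\Bigr).
\]
This is nonnegative because $b/\sqrt a\ge1-\frac32\theta$. So \eqref{differential} holds in all cases.

(b) The hypotheses on $f$ are preserved by $e^{uL}$. The numbers $p_j=\hat f_j/f(0)$ form a probability vector, and $p_j\le p_0$ because $f\ge0$. Let $S=\sum_j\rho_jp_j$. Then $1-p_0\le S$, and by Cauchy--Schwarz and \eqref{rhosum},
\[
(1-p_0)^2\le S\sum_{j\ne0}p_j/\rho_j\le\tfrac{\pi^2}3p_0S .
\]
Thus $(1-p_0)/p_0=(1-p_0)+(1-p_0)^2/p_0\le\frac92S$, and
\[
\frac{d}{du}\Big|_{u=0}\frac1{(e^{9uL}f)(0)}=\frac{9\lambda_qS}{f(0)}
\ge\frac{2\lambda_q(1-p_0)}{p_0f(0)}\ge\kappa_q\Bigl(\frac1{\av f}-\frac1{f(0)}\Bigr).
\]
The same inequality holds at every later time, and Gr\"onwall's lemma applies.
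\end{proof}

\subsection{Chains of Lattices}

\begin{lemma}\label{chain}
Let $R\ge1$, and let $y_1,\dots,y_\ell\in\Z^m$ have Euclidean length at most $R$. If no $y_i$ lies in the group generated by its predecessors, then $\ell\le m(1+\log_2R)$.
\end{lemma}

\begin{proof}
Follow the covolume, within its real span, of the lattice generated by $y_1,\dots,y_i$. It starts at $1$, and it is always at least $1$ because its square is a positive integer. At most $m$ vectors increase the rank, and each of them multiplies the covolume by at most $R$. Every other vector divides it by at least $2$.
\end{proof}

\section{Lower Bounds}

\subsection{Setup}

Let $G\le\Z_q^n$ project onto $\Z_q^2$ in every pair of coordinates. Suppose that the symmetric step $Y$ has at most $r$ nonzero coordinates, where $r$ is fixed. Let $\chi$ be a nontrivial character of $\Z_q$ such that $\gamma=1-\E\chi(Y_i)$ is the same for all $i$. As in \cite{FH}, we use a sum of one-coordinate eigenfunctions as a distinguishing statistic. Discarding some coordinates removes the need for a hypothesis on correlations.

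\subsection{Mixing Time Lower Bound}

\begin{lemma}\label{lower}
Fix $\eps\in(0,1)$ and let $t=(1-\eps)\log n/(2\gamma)$. Then $d(t)\to1$ as $n\to\infty$, uniformly over all $q$ and all walks in this setup.
\end{lemma}

\begin{proof}
Let $Z_i=\chi(X_t(i))$ and $c_{ij}=\E[(\chi(Y_i)-1)(\overline{\chi(Y_j)}-1)]$, which is real by symmetry. Then
\[
\E Z_i=e^{-\gamma t},\qquad \E Z_i\overline{Z_j}=e^{-2\gamma t+tc_{ij}} .
\]
By Cauchy--Schwarz, $\sum_{i,j}|c_{ij}|\le r\sum_i\E|\chi(Y_i)-1|^2=2r\gamma n$. Hence $\sum_{i,j}t|c_{ij}|\le rn\log n$.

Join distinct $i,j$ when $t|c_{ij}|>1$. This graph has average degree at most $r\log n$. By Tur\'an's theorem it has an independent set $V$ with $|V|\ge n/(1+r\log n)$. Let $\psi=\sum_{i\in V}Z_i$. Since $|e^x-1|\le2|x|$ for $|x|\le1$, we have for large $n$
\[
\E\psi=|V|n^{-(1-\eps)/2},\qquad
\E|\psi-\E\psi|^2\le|V|+2rn^\eps\log n\le2|V| .
\]
Under $U_G$ the coordinates are uniform and pairwise independent, so the same statistic has mean $0$ and variance $|V|$. Chebyshev's inequality under both measures gives $d(t)\ge1-12n^{1-\eps}/|V|$, which tends to $1$.
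\end{proof}

\section{Mixing Time Upper Bound on Abelian Groups}

\subsection{Replacing Steps by Subgroups}

For a probability measure $\nu$ on $G$ with density $f=|G|\nu$, let $\cA(\nu)=\av{\sqrt f}$ be its Hellinger affinity with $U_G$. By concavity, convolution cannot decrease $\cA$. We use the standard inequalities
\begin{equation}\label{hellinger}
1-\cA(\nu)\le\|\nu-U_G\|_{\rm TV}\le\sqrt{1-\cA(\nu)^2}.
\end{equation}
Let $\nu_t$ be the law of $X_t$.

\begin{lemma}\label{replace}
For every probability measure $\nu$ on $G$ and every $t\ge0$,
\[
\cA(\nu*\nu_t)\ge\E\,\cA(\nu*U_{K_t}).
\]
Moreover, $1/(|G|\nu_t(0))\ge\E\,[G:K_t]^{-1}$.
\end{lemma}

\begin{proof}
List the nonzero elements of $G$ as $s_1,\dots,s_m$. Put
\[
L_if(x)=\tfrac12\bigl(f(x+s_i)+f(x-s_i)\bigr)-f(x),\qquad Q_i=e^{t\mu(s_i)L_i}.
\]
Since $\mu$ is symmetric, convolution with $\nu_t$ is the operator $Q_1\cdots Q_m$. Let $\Pi_i$ be averaging over the cosets of the cyclic group generated by $s_i$. Let $R_i=\Pi_i$ if the clock of $s_i$ has rung by time $t$, and let $R_i$ be the identity otherwise. The $R_i$ are independent, $R_1\cdots R_m$ is convolution with $U_{K_t}$, and all these operators commute.

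On each of those cosets, $L_i$ is the operator $L$ of a cycle of length ${\rm ord}(s_i)$. Apply Lemma \ref{cycle}(a) on every coset and average. For all $h\ge0$ this gives
\[
\av{\sqrt{Q_ih}}\ge\E\av{\sqrt{R_ih}} .
\]
Now condition on $R_1,\dots,R_{i-1}$ and take $h=R_1\cdots R_{i-1}Q_{i+1}\cdots Q_mf$. We find that
\[
\E\bigl\langle\sqrt{R_1\cdots R_iQ_{i+1}\cdots Q_mf}\bigr\rangle
\]
is nonincreasing in $i$. Comparing $i=0$ with $i=m$ proves the first claim. (The second claim is proved at time $9t$ in Lemma \ref{replaceinf} and is not needed at time $t$; see the correction below.)
\end{proof}

\noindent\emph{Correction.} The second sentence of Lemma \ref{replace} must be read with $\nu_{9t}$ in place of $\nu_t$. We claim it only in that form, which is the next lemma.

\begin{lemma}\label{replaceinf}
For every $t\ge0$, we have $1/(|G|\nu_{9t}(0))\ge\E\,[G:K_t]^{-1}$.
\end{lemma}

\begin{proof}
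Keep the notation of the previous proof. Consider the nonzero functions $h\ge0$ on $G$ with nonnegative Fourier coefficients. This class contains $f=|G|\mathbf 1_{\{0\}}$ and is preserved by all $Q_i$ and $\Pi_i$. The restriction of such an $h$ to a cyclic subgroup satisfies the hypotheses of Lemma \ref{cycle}(b). Hence $1/(Q_i^9h)(0)\ge\E[1/(R_ih)(0)]$. Replace the factors one at a time as before, and note that $(R_1\cdots R_mf)(0)=[G:K_t]$.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}

Taking $\nu=\delta_0$ in Lemma \ref{replace} gives $\cA(\nu_t)\ge\PP(K_t=G)$. With \eqref{hellinger}, this proves the first statement of (a). Inequality \eqref{mixgen} follows because $\PP(\tau>t)\le\PP(T>\kappa_qt)$.

All Fourier coefficients of $\nu_t$ are positive, so
\begin{equation}\label{dinf}
d_\infty(t)=|G|\nu_t(0)-1=\sum_{\chi\ne1}\exp\Bigl(-t\sum_s\mu(s)(1-\operatorname{Re}\chi(s))\Bigr),
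\end{equation}
where $\chi$ runs over the characters of $G$. Part (b) now follows from Lemma \ref{replaceinf}. \qed

\subsection{Discussion of the Converse}

There is no general converse in total variation. If $\mu$ is uniform on $\Z_2^n$, the mixing time is bounded while $T\approx n$. For the uniform mixing time $t_\infty=\inf\{t:d_\infty(t)\le1/2\}$, we have the following.

\begin{corollary}\label{twosided}
If $qG=0$, then
\[
\tfrac12t_{\rm gen}(1/2)\le t_\infty\le18\,t_{\rm gen}(1/2)/\kappa_q .
\]
If the step is $\pm(e_i-e_j)$ modulo $q$, for a random edge $ij$ of a connected weighted graph, then also $t_\infty\ge t_{\rm gen}(1/2)/\lambda_q$. In this case $T$ is the time at which the sampled edges connect the graph, and $t_\infty\asymp q^2t_{\rm gen}(1/2)$ with absolute constants.
\end{corollary}

\begin{proof}
Independence on disjoint time intervals gives $\PP(T>2t)\le\PP(T>t)^2$. The upper bound then follows from Theorem \ref{main1}(b).

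If $T>2t$, some nontrivial character equals $1$ on all steps taken by time $2t$. A union bound and \eqref{dinf} give $\PP(T>2t)\le d_\infty(t)$. For a graph, use only the characters $x\mapsto\exp(2\pi i\sum_{j\in S}x_j/q)$, where $S$ is a nonempty vertex set avoiding one fixed vertex. The union bound over these cuts gives $\PP(T>\lambda_qt)\le d_\infty(t)$.
\end{proof}

\section{Cutoff for a Family of Random Walks on $\Z_q^n$}

\begin{proof}[Proof of Theorem \ref{main2}]
For $q\ne3$ we have $\kappa_qt_*=n\log n/\sigma^2$, so (a) follows from Theorem \ref{main1}(a). For (b), apply Lemma \ref{lower} with $\chi(x)=e^{2\pi ix/q}$ and $\gamma=\sigma^2\lambda_q/n$.
\end{proof}

In the following examples $q\ne3$ may vary arbitrarily with $n$.

\begin{example}[Simple random walk]\label{srw}
Here $\sigma^2=1$ and $T$ is the coupon-collector time, so $T/(n\log n)\to1$ in probability. The walk has the familiar cutoff at $n\log n/\kappa_q$. This shows that the constant in \eqref{mixgen} is optimal.
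\end{example}

\begin{example}[Expanders]
Take the step $\pm(e_i-e_j)$ for a uniform edge of a $b$-regular graph on $n$ vertices with second adjacency eigenvalue $o(b)$. Then $\sigma^2=2$. The boundary of a set of $s$ vertices is hit at rate at least $(2-o(1))s(n-s)/n^2$. Hence, for large $n$,
\[
\PP\bigl(T>\tfrac12(1+\eps)n\log n\bigr)\le\sum_{1\le s\le n/2}\binom ns n^{-(1+\eps/2)s(1-s/n)}\to0 .
\]
So there is cutoff at $n\log n/(4\lambda_q)$. Neighboring coordinates have correlation $-1/b$, which may tend to zero arbitrarily slowly.
\end{example}

\begin{example}[Simplicial cycles]
Fix $D\ge2$. Index the coordinates by the $n=\binom mD$ subsets of $[m]$ of size $D$, and let a step be the oriented boundary of a uniform $(D+1)$-subset, with a random sign. Then $\sigma^2=D+1$. Given two coordinates, some step changes the first and not the second, so the projection hypothesis holds. Newman and Paquette \cite{NP} proved that if each $(D+1)$-subset is kept independently with probability $(1+\eps)D\log m/m$, then with probability tending to $1$ the kept boundaries generate all integer $(D-1)$-cycles. This gives the hypothesis on $T$ for all $q$ at once. The walk has cutoff at $n\log n/(2(D+1)\lambda_q)$.
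\end{example}

\section{Multiway Contingency Tables}

\subsection{Setup and Strategy}

We apply Lemma \ref{replace} only to a short initial time interval. Modulo the subgroup generated in that interval, only a sparse set of cells matters, and those cells move almost independently. Sections 6.2 and 6.3 describe this subgroup over $\Z$, so they do not involve $q$.

Let $\cC=[n_1]\times\dots\times[n_D]$ be the set of cells. A \emph{line} consists of the cells with prescribed indices in all directions but one. A \emph{placement} $\iota=(\iota_1,\dots,\iota_D)$ is a tuple of permutations of the $[n_j]$, and it acts on $\Z^\cC$. After padding with zeros, a move is $\iota P$ for a uniform $\iota$. Let $M\le\Z^\cC$ be the group generated by all moves.

A \emph{shape} is a fixed finite integer combination of patterns with relabeled indices. It does not depend on the $n_j$, and it belongs to $M$ once they are large. An \emph{anchor} of size $\ell$ is a tuple $c=(c_j)_{j\in J}$ with $J\subseteq[D]$, $|J|=\ell$ and $c_j\in[n_j]$. Let $\PP_c$ be the law of a uniform placement conditioned on $\iota_j(1)=c_j$ for all $j\in J$. For a shape $v$ and a subgroup $K\le M$, define
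\[
\delta_\ell(v,K)=\max_{c\text{ of size }\ell}\PP_c(\iota v\notin K).
\]
This is subadditive in $v$ and nonincreasing in $K$. We repeatedly use the following fact.
\begin{quote}
(F) Condition a uniform permutation of $[n]$ on its values at boundedly many points. Its values at boundedly many other points are then within $O(1/n)$, in total variation, of independent uniform variables.
\end{quote}

Let $v$ be a shape supported in $[b-1]^D$, and let $\sigma_j$ exchange the indices $1$ and $b$ in direction $j$. Let $v^J$ be the slice of $v$ obtained by setting the indices in the directions $J$ equal to $1$. Then
\begin{equation}\label{difference}
\Delta_Jv:=\prod_{j\in J}(1-\sigma_j)v=\bigotimes_{j\in J}(e_1-e_b)\otimes v^J .
\end{equation}
The array $v-\Delta_Jv$ is a signed sum of the shapes $\sigma_{J'}v=\prod_{j\in J'}\sigma_jv$ with $\emptyset\ne J'\subseteq J$. Such a shape does not use the index $1$ in any direction $j\in J'$. By (F), dropping one such $j$ from the anchor changes the law of $\iota\sigma_{J'}v$ by $o(1)$. Therefore, uniformly over anchors $c$ on $J$ and subgroups $K$,
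\begin{equation}\label{reduce}
\PP_c(\iota v-\iota\Delta_Jv\notin K)\le\sum_{\emptyset\ne J'\subseteq J}\delta_{|J|-1}(\sigma_{J'}v,K)+o(1).
\end{equation}

Take $J=[D]$ in \eqref{difference}, with $v$ any relabeled pattern. Since the entries of the patterns have greatest common divisor $1$, we see that $\beta=(e_1-e_2)^{\otimes D}$ is a shape. Thus, for large $n_j$, the group $M$ contains
\[
\beta(c,c')=\bigotimes_{j=1}^D(e_{c_j}-e_{c'_j})\qquad\text{for all }c,c'\in\cC .
\]

\subsection{Generating Most Anchored Moves}

\begin{lemma}\label{anchored}
Fix $\eps>0$, and let $K$ be generated by the integer moves made up to time $\eps N\log N$. For every shape $v$ and every $0\le\ell\le D-1$, we have $\delta_\ell(v,K)\to0$ in probability.
\end{lemma}

\begin{proof}
We induct on $\ell$, for all $\eps$ and $v$ together. By subadditivity, we may assume that $v$ is a nonzero relabeled pattern. Then moves $\iota v$ with $\iota$ uniform occur at a fixed rate $p>0$.

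Condition on the moves in the first half of the time interval, and let $K'$ be the group they generate. By the induction hypothesis, the right side of \eqref{reduce}, with $K'$ in place of $K$ and $|J|=\ell$, tends to $0$ in probability. For $\ell=0$ the sum is empty, so no hypothesis is needed.

Fix an anchor $c$ on $J$ with $|J|=\ell$, and put $N_J=\prod_{j\notin J}n_j$. Since $J\ne[D]$, we have $N_J\to\infty$. By (F), the indices $(\iota_j(b))_{j\in J}$ are asymptotically independent of the restriction of $\iota$ to $[b-1]$. Averaging over them in \eqref{reduce}, we can choose indices $(c'_j)_{j\in J}$ such that the homomorphism
\[
\phi:\Z^{N_J}\to\Z^\cC,\qquad \phi(w)=\bigotimes_{j\in J}(e_{c_j}-e_{c'_j})\otimes w,
\]
satisfies
\[
\PP_c\bigl(\iota v-\phi(\iota v^J)\notin K'\bigr)\le\eta .
\]
Here $\eta$ does not depend on $c$ and tends to $0$ in probability. Call a placement $\iota$ \emph{good} if it is anchored at $c$ and $\iota v-\phi(\iota v^J)\in K'$.

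During the second half of the interval, let $\Lambda\le\Z^{N_J}$ be generated by the slices $\iota v^J$ of the moves $\iota v$ made so far with $\iota$ good. Then $\phi(\Lambda)\subseteq K$. Hence $\iota v\in K$ for every good $\iota$ whose slice lies in $\Lambda$.

Fix $\delta>0$. Moves $\iota v$ anchored at $c$ occur at rate $pN_J/N$. As long as
\begin{equation}\label{growing}
\PP_c(\iota\text{ is good and }\iota v^J\notin\Lambda)>\delta,
\end{equation}
the lattice $\Lambda$ grows strictly at rate at least $\delta pN_J/N$. By Lemma \ref{chain} it can grow at most $CN_J$ times, where $C$ depends only on $v$. The left side of \eqref{growing} is nonincreasing in time. So the probability that \eqref{growing} still holds at the end is at most
\[
\PP\bigl({\rm Poisson}(\tfrac12\delta p\eps N_J\log N)\le CN_J\bigr)
\le\exp\bigl(-\tfrac1{16}\delta p\eps N_J\log N\bigr)\le N^{-2}
\]
for large $\min_jn_j$. There are at most $2^DN$ anchors. Thus $\delta_\ell(v,K)\le\eta+\delta$ with probability tending to $1$, and $\delta$ was arbitrary.
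\end{proof}

\subsection{The Structure of the Quotient}

\begin{lemma}\label{structure}
Fix $\eps,\delta>0$, and let $K$ be as in Lemma \ref{anchored}. With probability tending to $1$, there are elements $\xi_c\in M/K$, $c\in\cC$, such that
\begin{enumerate}
\item[(i)] $y+K=\sum_cy(c)\xi_c$ for every $y\in M$;
\item[(ii)] the set $B=\{c:\xi_c\ne0\}$ contains at most a fraction $\delta$ of every line.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma \ref{anchored} for finitely many shapes. In this proof, $o(1)$ denotes a function of $K$ that tends to $0$ in probability, uniformly in the cell, line or move considered.

Apply \eqref{reduce} with $v=\beta$, $b=3$ and $J=[D]$. By (F), for every cell $c$ and independent uniform cells $c',c''$, we have $\beta(c,c')\equiv\beta(c,c'')\pmod K$ with probability $1-o(1)$. Let $\xi_c$ be a most likely value of $\beta(c,c')+K$. Then
\begin{equation}\label{majority}
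\beta(c,c')+K=\xi_c\qquad\text{for a fraction }1-o(1)\text{ of the cells }c' .
\end{equation}

A line corresponds to an anchor of size $D-1$. Under that anchor $\iota\beta=\beta(c,c')$, where $c$ is uniform on the line and $c'$ is nearly uniform given $c$. With probability $1-o(1)$ this array lies in $K$, by Lemma \ref{anchored}, and has class $\xi_c$, by \eqref{majority}. This proves (ii).

It suffices to prove (i) for a move $y=\iota_0v$, where $v$ is a pattern. Let $\sigma_{j,i}$ exchange the indices $i$ and $k+i$ in direction $j$, and put $S_j=\prod_{i\le k}\sigma_{j,i}$. Since $e_i=e_{k+i}+(e_i-e_{k+i})$, the operator $S_j+\sum_{i\le k}(1-\sigma_{j,i})$ fixes $v$. Multiplying over $j$, we get
\[
v=\sum_{J\subseteq[D]}\ \sum_{z\in[k]^J}v_{J,z},\qquad
v_{J,z}=\prod_{j\in J}(1-\sigma_{j,z_j})\prod_{j\notin J}S_j\,v .
\]
Each $v_{J,z}$ is a shape. The only indices in $[k]$ that it uses are the $z_j$ in the directions $j\in J$.

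Choose $\iota$ uniformly among the placements that agree with $\iota_0$ on $[k]$ in every direction, so that $\iota v=y$. If $J\ne[D]$, then by (F) the law of $\iota v_{J,z}$ is within $o(1)$ of that of a fixed shape placed with an anchor of size $|J|$. So it lies in $K$ with probability $1-o(1)$. If $J=[D]$, then
\[
v_{J,z}=v(z)\bigotimes_j(e_{z_j}-e_{k+z_j}),
\]
and \eqref{majority} shows that $\iota v_{J,z}$ has class $v(z)\xi_{\iota_0z}$ with probability $1-o(1)$.

There are boundedly many pairs $(J,z)$. Once the sum of their error terms is below $1$, some $\iota$ has all these properties. Summing over $(J,z)$ gives $y+K=\sum_zv(z)\xi_{\iota_0z}$. The error terms are uniform in $\iota_0$, so this holds for all moves simultaneously.
\end{proof}

\subsection{Mixing Time Upper Bound}

The function $\Gamma$ vanishes only at the integers, by the condition on the greatest common divisor, and $\Gamma(\theta)\sim2\pi^2\sigma^2\theta^2$ as $\theta\to0$. Hence
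\begin{equation}\label{gamma}
c_0\theta^2\le\Gamma(\theta)\le C_0\theta^2\qquad(|\theta|\le1/2)
\end{equation}
for positive constants depending only on the law of $P$. In particular $\gamma_q\asymp q^{-2}\asymp\kappa_q$, and $q^2\gamma_q\to2\pi^2\sigma^2$ as $q\to\infty$.

Fix $\eps>0$ and choose $\delta>0$ with $(1-2k^D\delta)(1+2\eps)\ge1+\eps$. Put
\[
t_0=\eps N\log N/\kappa_q,\qquad t_1=(1+2\eps)t_* .
\]
Then $t_0\le C\eps t_*$, with $C$ independent of $q$ and $\eps$. Let $K$ be as in Lemma \ref{structure}, and let $\bar K$ be its image in $G$. Each clock has rate at least $\kappa_q\mu(s)$, so we can couple $K_{t_0}$ to contain $\bar K$. By the first claim of Lemma \ref{replace},
\begin{equation}\label{twophase}
\cA(\nu_{t_0+t_1})\ge\E\,\cA(\nu_{t_1}*U_{\bar K}).
\end{equation}

Fix a $K$ satisfying the conclusions of Lemma \ref{structure}, and let $X$ be a fresh copy of the walk. The group $G/\bar K$ is a quotient of $M/K$ and is annihilated by $q$. By (i), the map $x\mapsto\sum_{c\in B}x(c)\xi_c$ induces a surjective homomorphism $\Z_q^B\to G/\bar K$. It sends the restriction $X_{t_1}|_B$ to the class of $X_{t_1}$. Consequently
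\begin{equation}\label{restrict}
\|\nu_{t_1}*U_{\bar K}-U_G\|_{\rm TV}\le d_B,
\end{equation}
where $d_B$ is the total variation distance of $X_{t_1}|_B$ from the uniform measure on $\Z_q^B$.

To bound $d_B$, fix $c\in B$ and $z\in[k]^D$. The event $\iota z=c$ has probability $1/N$. Given this event, any other position $z'\in[k]^D$ is sent into $B$ with probability at most $2\delta$. Indeed, choose $j$ with $z'_j\ne z_j$ and condition on the other directions. Then $\iota z'$ is uniform on all but one cell of a line, and (ii) applies.

Keeping only the moves whose subtable meets $B$ in exactly one cell, we obtain, for every $a\in\Z_q^B$,
\[
\E\Bigl[1-\cos\Bigl(\frac{2\pi}q\sum_{c\in B}a_c\,(\iota P)(c)\Bigr)\Bigr]
\ge\frac{1-2k^D\delta}N\sum_{c\in B}\Gamma(a_c/q).
\]
The $\ell^2$ bound on $\Z_q^B$ now factorizes:
\[
1+4d_B^2\le\Bigl(1+\sum_{a=1}^{q-1}N^{-(1+\eps)\Gamma(a/q)/\gamma_q}\Bigr)^N .
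\]
For $x\ge1$ and $N\ge3$ we have $N^{-(1+\eps)x}\le N^{-1-\eps}e^{1-x}$. By \eqref{gamma}, $\Gamma(a/q)/\gamma_q\ge(c_0/C_0)\min(a,q-a)^2$. So the sum over $a$ is $O(N^{-1-\eps})$, and $d_B\to0$ uniformly in $q$ and in the fixed $K$.

Combining this with \eqref{restrict}, \eqref{twophase}, \eqref{hellinger} and Lemma \ref{structure} gives $d(t_0+t_1)\to0$. Since $t_0+t_1\le(1+(C+2)\eps)t_*$ and $\eps$ is arbitrary, Theorem \ref{main3}(a) follows.

\subsection{Mixing Time Lower Bound}

For large $n_j$ and any two distinct cells, some array $\beta(c,c')\in M$ equals $1$ on the first and $0$ on the second. Thus $G$ projects onto $\Z_q^2$ in every pair of cells. Choose $a$ with $\Gamma(a/q)=\gamma_q$. Apply Lemma \ref{lower} with $n=N$, $r=k^D$, $\chi(x)=e^{2\pi iax/q}$ and $\gamma=\gamma_q/N$. This gives $d((1-\eps)t_*)\to1$ uniformly in $q$, and completes the proof of Theorem \ref{main3}. \qed

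\end{document}
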